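# Sparse Regression on Arbitrary Designs with Randomized Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse least squares is NP-hard, and guarantees for efficient methods usually restrict the sizes of the entries of the design. This paper shows that randomness in the signs is enough. An adversary chooses the magnitudes of an $m\times n$ design (zeros included), an $s$-sparse signal, and noise bounded by a known $\sigma$. The signs of the design are then drawn uniformly. We give a polynomial-time algorithm whose total squared prediction error is $O(\sigma^2s\ell^3)$, where $\ell$ is logarithmic in the dimensions, the dynamic range and the inverse failure probability. This predictor need not be sparse; an $s$-sparse one attains the bound in a logarithmic loss. Without noise, we recover the signal from $O(s\ell^2)$ rows if no entry of the design is zero. For a general zero pattern, we recover it whenever Hall's necessary condition holds with a polylogarithmic margin. We also consider a worst-case matrix whose signs are flipped independently with a small probability $\eta$. If every column has at least $C(s/\eta)^4\log(mn)$ nonzero entries, then with high probability a second algorithm recovers all rational $s$-sparse signals from noiseless data, in expected polynomial time and for arbitrary magnitudes. Sign-invariant convex penalties and block coordinate search can fail on these designs.

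## 1 Introduction

We study the sparsity constrained least squares problem

$$\boxed{\ \min_{x}\ \tfrac12\|Ax-b\|_2^2,\quad s.t.\ \|x\|_0\le s,\ }\qquad b=Ax^\star+o. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ is the design, $x^\star$ is the signal, $o$ is the noise, and $1\le s\le n$.

Yuan, Shen and Zheng [1] solve (1) by exact search over small working sets. To test robustness, they multiply 2% of the entries of the design by 100, and they report that greedy pursuit then falls well behind their method. Their theory concerns stationarity and convergence, and does not say when the signal is found. Their experiment suggests a broader question. *Does sparse regression remain tractable if an adversary may rescale every entry of the design?* We answer it in two models. Each has a fixed, arbitrary matrix $M\ge0$ of magnitudes.

**Model R (random signs).** $A_{ij}=\varepsilon_{ij}M_{ij}$, where the $\varepsilon_{ij}$ are independent uniform signs. The signal and the noise are fixed before the signs are drawn. By conditioning on $|A|$, this covers all matrices with independent symmetric entries, and the corrupted Gaussian designs of [1].

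**Model S (smoothed).** The entries of $A$ are independent, $|A_{ij}|\le M_{ij}$, and $\operatorname{Var}A_{ij}\ge\gamma M_{ij}^2$. The algorithm knows $M$ and $\gamma\in(0,1]$. The main example is a worst-case matrix whose signs are flipped independently with probability $\eta\le1/2$. There $M=|A|$, we may take $\gamma=2\eta$, and the original signs stay unknown.

Both models follow the semirandom and smoothed models of constraint satisfaction, in which the hypergraph is worst-case and only the literal signs are random [2, 3]. We now review the existing approaches.

**▶ The Convex Relaxation Method.** Basis pursuit and the Lasso succeed under restricted isometry or restricted eigenvalue conditions [4, 5]. For i.i.d. rows, Lecué and Mendelson [6] show that a small-ball condition and about $\log n$ well-behaved moments suffice for basis pursuit. They also show that the moment condition is nearly necessary. Normalizing the columns does not remove this obstacle [7]. ♠ We assume no moment, small-ball or eigenvalue bound, and the rows need not have a common law.

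**▶ The Greedy and Combinatorial Search Method.** Matching pursuit recovers a fixed signal from Gaussian measurements [8]. Swap and block searches reach strong stationary points [1, 9, 10]. ♠ In Model R, blocks containing all but one coordinate can still leave spurious stationary points (Section 3). We keep the working set of [1], but use it to shrink confidence intervals.

**▶ The Structured Measurement Method.** Efficient decoders exist for lossless expanders [11], for weaker expanders when the signal is nonnegative [12], for stable entries [13], and for spatially coupled variance profiles [14]. ♠ These structures are chosen to help the decoder. Our magnitudes and zero pattern are chosen against it.

**▶ The Reweighting Method.** For worst-case designs, (1) is NP-hard [15], and there are conditional lower bounds for efficient sparse prediction [16]. The closest positive results reweight the data. Kelner et al. [17] reweight the rows of a design that contains a restricted isometry submatrix. Another algorithm rescales the columns of Gaussian designs with latent factors [18]. ♠ We assume neither structure, and our scales change as the error shrinks.

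**Contributions.** **(i)** In Model R, we attain the fast prediction rate up to logarithms for every magnitude matrix (Theorem 1). **(ii)** In the same model, Hall's condition characterizes efficient noiseless recovery up to a factor polylogarithmic in the dimensions and the dynamic range (Proposition 1 and Theorem 2). **(iii)** In Model S, we recover all rational sparse signals from noiseless data once the columns have $\mathrm{poly}(s/\gamma)\log(mn)$ nonzero magnitudes. This count does not depend on the dynamic range (Theorem 3). We know of no earlier guarantee of these kinds for arbitrary magnitudes. On well-behaved ensembles, the classical bounds have fewer logarithms.

**Notations.** $A_j$ is the $j$-th column, $e_j$ is a unit vector, and $S=\operatorname{supp}x^\star$. The map $\chi_a$ clips a number to $[-a,a]$, and $\chi=\chi_1$. Logarithms are natural. The letter $C$ denotes absolute constants, and $\delta\le1/2$ is a failure probability. For a range parameter $R\ge2$, we write

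$$\ell\triangleq\log(mnR/\delta)\qquad\text{and}\qquad v_i(d)\triangleq\textstyle\sum_jM_{ij}^2d_j^2 .$$

Running times refer to rational input.

## 2 The Proposed Algorithms

Both algorithms keep an interval $I_j$ for each coordinate. Its length is $w_j$, and $x_j$ is its point nearest to zero. Put $d\triangleq x^\star-x$. Whenever $x_j^\star\in I_j$,

$$x_j\text{ lies between }0\text{ and }x^\star_j,\qquad |d_j|\le\min(w_j,|x_j^\star|). \tag{2}$$

Thus $x$ never has a false nonzero entry while the intervals are valid.

### 2.1 Random Signs

The inputs are $A$, $b$, $\delta$, a noise scale $\sigma>0$, a bound $\rho\ge\|x^\star\|_\infty$, and $R\ge2$ with $\rho\max M_{ij}\le R\sigma$. Set

$$T=\lceil4\log(mR)\rceil,\qquad\theta=\lceil5\cdot10^4\,T\log(16nT/\delta)\rceil,\qquad Y_t=\frac{(3/4)^{T-t}}{4\sigma}.$$

> **Algorithm 1.** Give each row an independent uniform label in $\{0,\dots,2T-1\}$. Let $U_t$ be the set of rows with label at least $t$, and let $\pi_t=1/(2T-t)$.
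>
> *One pass.* Start from $I_j=[-\rho,\rho]$ and row weights $y_i=Y_0$. For $t=0,\dots,T-1$:
>
> **(S1)** Compute $\phi_{ij}=y_iM_{ij}w_j$, $g_{ij}=\min(1,\phi_{ij})$ and $P_j=\sum_{i\in U_t}g_{ij}^2$. The working set is $B=\{j:P_j\ge\theta\}$.
>
> **(S2)** In parallel for $j\in B$, evaluate at both trisection points $z$ of $I_j$
> $$Z_j(z)=\sum_{i\text{ with label }t}g_{ij}\,\chi\Big(y_i\operatorname{sgn}(A_{ij})\big(b_i-\textstyle\sum_{l\ne j}A_{il}x_l-A_{ij}z\big)\Big).$$
> If $|Z_j(z)|>\pi_tP_j/100$ for some $z$, cut $I_j$ at the first such $z$. Keep the right part if $Z_j(z)>0$, and the left part otherwise. If there is no such $z$, call $j$ *stalled*.
>
> **(S3)** Solve the linear program
> $$\min_{\zeta\in[0,1]^{U_t}}\ \sum_i\zeta_i,\quad s.t.\ \sum_{i\in U_t}g_{ij}^2\zeta_i\ge\tfrac34P_j\ \text{ for every stalled }j. \tag{3}$$
> Round each $\zeta_i$ up to a multiple of $1/m$, and set $y_i\leftarrow\frac43(1-\zeta_i/2)\,y_i$.
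>
> *Output.* Run a second pass with all labels shifted by $T$ modulo $2T$. Let $\hat x_j$ be the final $x_j$ of larger absolute value among the two passes.

Program (3) is feasible, since $\zeta=\mathbf 1$ is allowed. The algorithm solves $2T$ linear programs and runs in polynomial time.

**▶ Testing One Coordinate.** At $z=x_j^\star$, each term of $Z_j(z)$ is symmetric, whatever the other coordinates do. Their errors can stall the test, but they cannot bias it. Step (S2) thus inverts a sign-symmetry test, as in Hodges–Lehmann estimation [19].

**▶ Weighting the Rows.** A coordinate stalls only if most of its weight lies on rows with large error. Sparsity makes such rows scarce. We cannot simply discard rows with a large residual, because a large error can be hidden by cancellation. Instead, (3) finds the cheapest fractional set of rows that accounts for all stalled coordinates at once. It uses only magnitudes, so it also corrects the weights of rows whose signs have not yet been read.

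### 2.2 Smoothed Designs

Let $\mathbb Q_R$ be the set of fractions whose numerator and denominator are at most $R$ in absolute value. For a sufficiently large absolute constant $C_0$, set

$$k=\lceil1200s^2/\gamma\rceil,\qquad q=\lceil C_0s^2\gamma^{-3}\log(2mn/\delta)\rceil,\qquad D_0=2kq.$$

A column is *heavy* if it has at least $D_0$ nonzero entries in $M$.

Given the lengths $w$ and a list $B$ of columns, define

$$h_i=\max_{j\in B}M_{ij}w_j,\qquad X_{il}=\frac{A_{il}w_l}{h_i}\,\mathbf 1\{M_{il}w_l\le h_i\}\quad(h_i>0).$$

Assign each row with $h_i>0$ to the smallest $j\in B$ attaining the maximum, and let $Q_j$ be the set of rows assigned to $j$. Let $N=\#\{i:h_i>0\}$. Column $l$ *beats* $B$ on row $i$ if $M_{il}w_l>h_i$. Let $\beta_l$ count these rows, and put $\nu_l=\beta_l/(N+\beta_l)$.

> **Algorithm 2.** Start from $I_j=[-R,R]$ for heavy columns and $I_j=\{0\}$ for the others. Call $j$ *active* if $w_j>0$.
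>
> **(S0)** If no column is active, output $x$. Otherwise set $\mu_l=1$ for all active $l$.
>
> **(S1)** Form $B$ from $k$ independent draws of active columns, with probabilities proportional to $\mu$. Redraw until $\sum_l\mu_l\nu_l\le\frac2k\sum_l\mu_l$.
>
> **(S2)** For each $j\in B$ with $|Q_j|\ge q$, solve
> $$\min_{\|u\|_1\le s,\ |u_j|\le1}\ \sum_{i\in Q_j}\Big|\chi_{s+1}\big((b-Ax)_i/h_i\big)-(Xu)_i\Big|. \tag{4}$$
> Suppose the value is at most $\gamma|Q_j|/32$ for some $j$. If $x_j+w_ju_j$ lies to the right of the midpoint of $I_j$, delete the left quarter of $I_j$; otherwise delete the right quarter. If the new length is below $R^{-2}$, replace $I_j$ by its unique point of $\mathbb Q_R$, found by continued fractions. Go to (S0).
>
> **(S3)** Otherwise set $\mu_l\leftarrow\mu_l(1+\nu_l)$ for all active $l$, and go to (S1).

**▶ Finding the Working Set.** We need a working set that the unknown support seldom beats. The reweighting in (S3) follows Clarkson [20]. The exchangeability argument behind (S1) is the one used for stable lotteries in committee selection [21].

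## 3 Optimality Analysis

This section shows what any method needs, and why two standard methods do not suffice.

**Definition 1 (Expansion).** For a set $J$ of columns, let $\Gamma(J)$ be the set of rows $i$ such that $M_{ij}>0$ for some $j\in J$. The set $S$ is *$D$-expanding* if $|\Gamma(J)|\ge D|J|$ for all $J\subseteq S$.

Hall's condition is the case $D=1$. Column degrees may be far larger than $D$, so this is much weaker than lossless expansion.

**Definition 2 (Block-$k$ Stationary Point [1]).** A feasible point of (1) is block-$k$ stationary if no feasible change of at most $k$ coordinates lowers the objective.

**Proposition 1.** **(a)** If $S$ is not $1$-expanding, then $Ax=Ax^\star$ has a solution sparser than $x^\star$.

**(b)** Let $M=[M_0,M_0]$, where $M_0\in\mathbb R^{m\times m}$ has diagonal entries $3m$ and all other entries $1$. Fix any signs. Let $\Omega$ be any convex penalty that is invariant under sign changes of the coordinates; it may depend on $A$. Then some $x^\star$ among the $2m$ vectors $e_i\pm e_{m+i}$ is not the unique minimizer of $\Omega$ subject to $Ax=Ax^\star$.

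*Proof.* **(a)** If $|\Gamma(J)|<|J|$, the columns in $J$ are dependent. Move along the dependency until a coordinate vanishes.

**(b)** Choose $i\le m$ maximizing $\Omega(e_i)$. Choose the sign in $x^\star=e_i\pm e_{m+i}$ so that $(Ax^\star)_i=0$. Then $\|Ax^\star\|_1\le2m$. Diagonal dominance gives $\|Az\|_1\ge2m\|z\|_1$ for every $z$ supported on the first $m$ columns. Hence $Az=Ax^\star$ for such a $z$ with $\|z\|_1\le1$. Convexity and sign invariance give $\Omega(z)\le\Omega(e_i)\le\Omega(x^\star)$, and $z\ne x^\star$. ∎

**Remarks.** The spiky columns in (b) follow [6, 7]. For large $m$, Theorem 2 recovers all $2m$ of these vectors simultaneously with high probability.

**A Running Example.** Index $n=s+1$ columns by $0,\dots,s$, and let $m\ge n$ and $R=10n\sqrt m$. Put $M_{j0}=M_{jj}=R$ for $1\le j\le s$, and let every other entry be $1$. Take $x^\star=e_0$, $o=0$ and any signs. Let $\bar x$ be a least squares solution with $\bar x_0=0$. We claim that $\bar x$ is block-$(n-1)$ stationary.

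Put $c_0=0$ and $c_j=\varepsilon_{j0}\varepsilon_{jj}$. Then $\|A\bar x-b\|_2\le\|Ac-b\|_2\le n\sqrt m$. For any $x$ at least as good as $\bar x$, row $j$ shows that $z=x-x^\star$ satisfies

$$|z_j+c_jz_0|\le(1+\|z\|_\infty)/10\qquad(1\le j\le s).$$

For $x=\bar x$, this gives $\|z\|_\infty\le11/9$ and $|\bar x_j|\ge7/9$. A strictly better feasible $x$ has $x_0\neq0$, so $z_j=0$ for some $j\ge1$. This forces $\|z\|_\infty\le1/4$. Thus $x$ differs from $\bar x$ in all $n$ coordinates, which proves the claim.

For $m$ large compared with $n\log n$, Lemma 1 shows that $A$ is injective with high probability, so $\bar x$ is not optimal. More rows therefore do not help block search here.

## 4 Convergence Analysis

We first analyze one pass of Algorithm 1 in Model R. Superscripts denote rounds. Call $i\in U_t$ *loud* if

$$(y_i^t)^2\big(v_i(d^t)+o_i^2\big)>1/8,$$

and let $L_t$ be the set of loud rows.

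**Proposition 2 (Safe Cuts and Cheap Reweighting).** With probability at least $1-\delta/4$, every interval in the pass contains its coordinate of $x^\star$, and $\sum_i\zeta_i^t\le2|L_t|$ for every $t$.

*Proof.* Condition on which rows have each label below $t$, and on the signs in those rows. This fixes $U_t$, $x$, $w$, $y$ and $L_t$. The rows of $U_t$ have label $t$ independently with probability $\pi_t\ge1/(2T)$. Their signs are still independent and uniform.

Fix $j\in B$ and a trisection point $z$. The term of row $i$ in $Z_j(z)$ is $g_{ij}\chi(\xi_i+\phi_{ij}\tau)$, where

$$\tau=\frac{x_j^\star-z}{w_j},\qquad\xi_i=y_i\varepsilon_{ij}\Big(o_i+\sum_{l\ne j}A_{il}d_l\Big).$$

Each $\xi_i$ is symmetric. Since $\chi$ is odd and nondecreasing, $\tau\,\mathbb E\chi(\xi_i+\phi_{ij}\tau)\ge0$, and the expectation vanishes if $\tau=0$.

Including the label indicators, $Z_j(z)$ is a sum of independent terms bounded by $1$, with total variance at most $\pi_tP_j$. Bernstein's inequality gives

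$$\mathbb P\Big(|Z_j(z)-\mathbb EZ_j(z)|>\frac{\pi_tP_j}{100}\Big)\le2\exp\Big(-\frac{\theta}{5\cdot10^4\,T}\Big)\le\frac{\delta}{8nT}.$$

There are at most $2nT$ tests. Assume that none has such a deviation. A cut then occurs only when $Z_j(z)$ has the sign of $\tau$, so every cut retains $x_j^\star$.

One of the two trisection points has $|\tau|\ge1/6$. By symmetry, assume $\tau\ge1/6$. If $i\notin L_t$, Chebyshev's inequality gives $\mathbb P(|\xi_i|\le1/2)\ge1/2$. Therefore

$$\mathbb E\chi(\xi_i+\phi_{ij}\tau)=\mathbb E\big[\chi(\xi_i+\phi_{ij}\tau)-\chi(\xi_i)\big]\ge\tfrac12\min(\phi_{ij}/6,\,1/2)\ge g_{ij}/12.$$

If $\sum_{i\in U_t\setminus L_t}g_{ij}^2>P_j/4$, then $Z_j(z)>\pi_tP_j(\frac1{48}-\frac1{100})>\pi_tP_j/100$, and $j$ is not stalled. So the indicator of $L_t$ is feasible for (3). If $L_t$ is empty, the solution is zero. Otherwise rounding adds at most $1\le|L_t|$. ∎

The next proposition limits the weight that any one column can accumulate. Let $\psi(a)=a$ for $0\le a\le1$ and $\psi(a)=1+\log a$ for $a>1$. Define

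$$H_j^t\triangleq\sum_{i\in U_t}\psi\big((\phi_{ij}^t)^2\big).$$

**Proposition 3 (Amortized Column Weight).** For every $j$, we have $H_j^T+\frac15\sum_{t<T}P_j^t\le2T\theta$.

*Proof.* Since $(4/3)^T\ge mR$, we have $\phi_{ij}^0\le1/(2m)$ and $H_j^0\le1$. The function $\psi$ is concave and $a\psi'(a)=\min(1,a)$. Hence, if round $t$ multiplies $\phi_{ij}^2$ by $c_i$, then

$$H_j^{t+1}\le H_j^t+\sum_{i\in U_t}(c_i-1)g_{ij}^2.$$

There are three cases.

- If $I_j$ is cut, then $c_i\le(\frac43\cdot\frac23)^2<\frac45$.
- If $j$ is stalled, then $c_i\le\frac{16}9(1-\frac34\zeta_i)$. The constraint in (3) gives $\sum_ic_ig_{ij}^2\le\frac79P_j^t$.
- If $j\notin B$, then $c_i\le\frac{16}9$ and $P_j^t<\theta$.

In every case, $H_j^{t+1}+\frac15P_j^t\le H_j^t+\theta$. Summing over $t$ finishes the proof. ∎

We now prove the main result. Let $n_{\rm out}=\#\{i:|o_i|>\sigma\}$ and

$$\mathcal K\triangleq\sum_j\min\big\{T\theta,\ \|A_j\|_2^2\,(x_j^\star)^2/\sigma^2\big\}.$$

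Note that $T\theta\le C\ell^3$. Up to logarithms, $\sigma^2\mathcal K$ is the ideal risk of an orthogonal design with the same column norms [22].

**Theorem 1 (Fast Rate for Arbitrary Magnitudes).** In Model R, fix any $x^\star$ and $o$. Suppose that $\|x^\star\|_\infty\le\rho$ and $\rho\max M_{ij}\le R\sigma$. With probability at least $1-\delta$, the output of Algorithm 1 has the following properties.

**(a)** Each $\hat x_j$ lies between $0$ and $x_j^\star$, and

$$\sum_{i=1}^m\log\Big(1+\frac{v_i(\hat x-x^\star)}{\sigma^2}\Big)\le C(\mathcal K+Tn_{\rm out}). \tag{5}$$

**(b)** Suppose also that $\|x^\star\|_0\le s$ and $\|o\|_\infty\le\sigma$. Then $\|\hat x\|_0\le s$ and

$$\sum_{i=1}^m\log\Big(1+\frac{(A\hat x-Ax^\star)_i^2}{\sigma^2}\Big)\le Cs\ell^3. \tag{6}$$

Let $\hat b_i$ be the point of $[b_i-\sigma,b_i+\sigma]$ nearest to $(A\hat x)_i$, and let $\tilde x$ minimize $\|Ax-\hat b\|_2$. Then

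$$\|A\tilde x-Ax^\star\|_2^2\le C\sigma^2s\ell^3.$$

*Proof.* **(a)** With probability at least $1-\delta/2$, Proposition 2 holds for both passes. Consider one of them. We always have $y_i^t\le Y_t\le1/(4\sigma)$. So a loud row has $|o_i|>\sigma$ or $(y_i^t)^2v_i(d^t)>1/16$. We derive

$$\begin{aligned}\sum_{t<T}|L_t|&\overset{(a)}{\le}Tn_{\rm out}+16\sum_j\sum_{t<T}\sum_{i\in U_t}\min\{1,(y_i^tM_{ij}d_j^t)^2\}\\&\overset{(b)}{\le}Tn_{\rm out}+16\sum_j\min\Big\{\sum_{t<T}P_j^t,\ \|A_j\|_2^2(x_j^\star)^2\sum_{t<T}Y_t^2\Big\}\\&\overset{(c)}{\le}Tn_{\rm out}+160\,\mathcal K,\end{aligned}$$

where step $(a)$ uses the subadditivity of $\min(1,\cdot)$; step $(b)$ uses (2); and step $(c)$ uses Proposition 3 and $\sum_tY_t^2\le1/(7\sigma^2)$.

For $i\in U_T$, we have $\log(Y_T/y_i^T)=-\sum_t\log(1-\zeta_i^t/2)\le\sum_t\zeta_i^t$. Hence

$$\begin{aligned}\sum_{i\in U_T}\log\big(1+Y_T^2v_i(d^T)\big)&\overset{(a)}{\le}\sum_j\sum_{i\in U_T}\log\big(1+(y_i^TM_{ij}d_j^T)^2\big)+2\sum_{i\in U_T}\log\frac{Y_T}{y_i^T}\\&\overset{(b)}{\le}2\mathcal K+4\sum_{t<T}|L_t|,\end{aligned}$$

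where step $(a)$ uses the subadditivity of $\log(1+\cdot)$; and step $(b)$ uses (2), the bound $\log(1+a)\le\psi(a)\le a$, and Propositions 2 and 3.

The sets $U_T$ of the two passes partition the rows. By (2), the error of $\hat x_j$ is the smaller of the errors in the two passes. Finally, $\log(1+a/\sigma^2)\le16\log(1+Y_T^2a)$. This proves (5).

**(b)** Each interval has five possible outcomes in a round. So, on the event above, $\hat x-x^\star$ belongs to a fixed set $\mathcal D$ of at most $5^{sT}$ vectors. For each fixed $d$, independence of the rows gives

$$\mathbb E\prod_i\big(1+(Ad)_i^2/\sigma^2\big)=\prod_i\big(1+v_i(d)/\sigma^2\big).$$

Apply Markov's inequality and a union bound over $\mathcal D$. With probability at least $1-\delta/2$, the left side of (6) exceeds that of (5) by at most $sT\log5+\log(2/\delta)$. Since $\mathcal K\le sT\theta$, we obtain (6).

The interval $[b_i-\sigma,b_i+\sigma]$ contains $(Ax^\star)_i$. Thus

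$$|\hat b_i-(Ax^\star)_i|\le\min\{|(A\hat x-Ax^\star)_i|,\ 2\sigma\}.$$

Now use $\min(a,4)\le3\log(1+a)$ and (6). Projecting $\hat b$ onto the range of $A$ does not increase its distance to $Ax^\star$. ∎

**Remarks.** **(i)** For Gaussian noise of variance $\sigma_0^2$, take $\sigma=\sigma_0\sqrt{2\log(2m/\delta)}$, at the cost of another $\delta$ in probability. An error of order $\sigma_0^2s$ is unavoidable even for diagonal $M$, so the rate is optimal up to logarithms. **(ii)** Part (a) needs no sparsity, and it allows outliers of any size that are independent of the signs. **(iii)** The vector $\tilde x$ need not be sparse.

The next two theorems concern exact recovery. Their proofs are in the **Appendix**.

**Theorem 2 (Exact Recovery under Hall's Condition).** In Model R, let $o=0$ and $\|x^\star\|_0\le s$. Suppose that the nonzero entries of $M$ and $|x^\star|$ lie in $[1,R]$. There is a polynomial-time algorithm that, given $(A,b,s,R,\delta)$, returns $x^\star$ with probability at least $1-\delta$ in each of the following cases:

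**(a)** $M$ has no zero entry and $m\ge Cs\ell^2$;

**(b)** $S$ is $D$-expanding with $D\ge C\ell^2\log^3(2s)$.

**Remarks.** By Proposition 1(a), a signal whose support is not $1$-expanding is not even the sparsest solution. Thus, for every zero pattern, identifiability and efficient recovery are separated by at most a polylogarithmic factor in the expansion. Nothing is assumed about the zero pattern of the columns outside $S$.

**Theorem 3 (Uniform Recovery for Smoothed Designs).** In Model S, the following holds with probability at least $1-\delta$ over $A$. For every $R$, and every $s$-sparse $x^\star\in\mathbb Q_R^n$ supported on heavy columns, Algorithm 2 returns $x^\star$ from $b=Ax^\star$. Its expected running time is polynomial in the input length and $\log R$. The threshold for a column to be heavy satisfies

$$D_0\le C(s/\gamma)^4\log(mn/\delta).$$

**Remarks.** **(i)** The signal may depend on $A$, and $R$ affects only the running time. **(ii)** Suppose each entry of an arbitrary matrix $\bar A$ is multiplied by 100 independently with probability $0.02$. This is the independent version of the corruption applied to real data in [1]. It falls under Model S with $M=100|\bar A|$ and $\gamma=0.019$, provided $|\bar A|$ is known.

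## 5 Discussions

**▶ Prediction on new rows.** Let the rows be i.i.d. from any law that is invariant under sign changes of the coordinates, with entries bounded by $R\sigma/\rho$. The magnitudes within a row may be arbitrarily dependent. Let $x^\star$ be $s$-sparse, and let the noise be independent of $A$ and bounded by $\sigma$. Then, with probability at least $1-2\delta$, a new row $a$ satisfies

$$\mathbb E_a\min\{\sigma^2,\langle a,\hat x-x^\star\rangle^2\}\le C\sigma^2s\ell^3/m.$$

To see this, put $\kappa(d)=\mathbb E_a\min\{1,\langle a,d\rangle^2/\sigma^2\}$. For each fixed $d$,

$$\mathbb E\exp\Big(-\sum_i\min\{1,(Ad)_i^2/\sigma^2\}\Big)\le e^{-m\kappa(d)/2}.$$

Markov's inequality, a union bound over $\mathcal D$, and (6) give the claim.

**▶ Limitations.** Theorems 1 and 2 treat a signal fixed in advance, and their bounds involve the logarithm of the dynamic range. Theorem 3 has neither restriction, but it is noiseless and its exponent is four. We do not know whether uniform recovery is possible in polynomial time with nearly linear dependence on $s$. The constants are not optimized, and we report no experiments.

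## 6 Conclusions

Uniformly random signs allow efficient sparse prediction and fixed-signal recovery on every magnitude pattern, within polylogarithmic factors of what is possible at all. Flipping a small random fraction of the signs of a worst-case matrix already makes noiseless recovery tractable, once each column has $\mathrm{poly}(s/\eta)\log(mn)$ nonzero entries. Both algorithms shrink coordinate intervals safely and use sparsity to choose the scale of each row.

# Appendix

Section A gives two lemmas. Sections B and C prove Theorems 2 and 3.

## A Two Useful Lemmas

Suppose $S$ is $D$-expanding for an integer $D$. By Hall's theorem, there are pairwise disjoint sets $\Gamma_j\subseteq\Gamma(\{j\})$ of size $D$, one for each $j\in S$.

**Lemma 1.** In Model R, if $S$ is $D$-expanding for an integer $D$, then $A_S$ is injective with probability at least $1-|S|(3/4)^D$.

*Proof.* Split the chosen rows into $D$ layers, each containing one row from every $\Gamma_j$. Expose rows one at a time, and let $V\subseteq\mathbb R^S$ be the common kernel of the exposed rows.

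Suppose $\dim V=p$ at the start of a layer. After $t<p/2$ exposures in this layer, $\dim V\ge p-t>t$. So some $z\in V$ has $z_j\ne0$ for a column $j$ whose row in this layer is unexposed. Expose that row. It is orthogonal to $z$ for at most one value of its $j$-th sign, so the dimension drops with probability at least $1/2$.

After $\lceil p/2\rceil$ exposures, the expected dimension is at most $3p/4$. Iterate over the layers and apply Markov's inequality. ∎

**Lemma 2.** In Model S, the following holds with probability at least $1-\delta$. Take any $w\ge0$, any list $B$ of $k$ columns, and any $j\in B$ with $|Q_j|\ge q$. Take any $s$-sparse $d$ with $|d_j|\le w_j$. Then every $u$ with $\|u\|_1\le s$, $|u_j|\le1$ and $|u_j-d_j/w_j|\ge1/4$ satisfies

$$\sum_{i\in Q_j}\min\{1,|(Ad)_i/h_i-(Xu)_i|\}>\gamma|Q_j|/32. \tag{7}$$

*Proof.* Fix $j$ and condition on all other columns. Put $c_{il}=M_{il}/M_{ij}$ on the rows where $M_{ij}>0$. The set $Q_j$ is cut out of these rows by at most $k$ threshold conditions, each on one of the vectors $c_{\cdot l}$. So it has at most $(2mn)^k$ possible values. Fix one such set $Q$ with $|Q|\ge q$.

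On $Q$ we have $h_i=M_{ij}w_j$. The $i$-th term of (7) is $\min\{1,|\tau f_i+a_i-z_i|\}$, where

$$f_i=\frac{A_{ij}}{M_{ij}},\qquad\tau=\frac{d_j}{w_j}-u_j,\qquad a_i=\sum_{l\ne j}\frac{A_{il}}{M_{ij}}\frac{d_l}{w_j},\qquad z_i=\sum_{l\ne j}X_{il}u_l.$$

Here $|f_i|\le1$, $1/4\le|\tau|\le2$ and $|z_i|\le s$. Replacing $a_i$ by $\chi_{s+3}(a_i)$ therefore leaves the term unchanged. Put $\epsilon=\gamma/128$. We build three nets, none of which depends on column $j$.

1. The range of $\tau$ has an $\epsilon$-net of size $C/\gamma$, contained in that range.

2. For each of at most $n^s$ supports, $a$ is a linear function of at most $s$ real parameters. The hyperplanes $a_i\in\epsilon\mathbb Z\cap[-s-4,s+4]$ cut the parameter space into at most $(Cms/\gamma)^s$ faces. On each face, every $\chi_{s+3}(a_i)$ varies by at most $\epsilon$.

3. On $Q$, the column $X_{\cdot l}$ is zero, or is a multiple by a factor in $[0,1]$ of one of the at most $m$ vectors
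$$\Big(\frac{A_{il}}{tM_{ij}}\mathbf 1\{c_{il}\le t\}\Big)_{i\in Q}\in[-1,1]^Q,$$
where $t$ ranges over the positive values of $c_{\cdot l}$. So $z/s$ lies in the convex hull of at most $2mn+1$ fixed vectors in $[-1,1]^Q$. Following Maurey [23], sample $\lceil s^2/\epsilon^2\rceil$ of them independently according to the convex weights. A variance bound shows that $s$ times their average has expected mean absolute error at most $\epsilon$. This gives a net of size at most $(2mn+1)^{\lceil s^2/\epsilon^2\rceil}$.

The number of choices of $j$, $Q$ and the three net points is at most $\exp\big(C(s/\gamma)^2\log(2mn)\big)$.

Fix one choice. Let $f_i'$ be an independent copy of $f_i$. For any constant $c$, the triangle inequality gives

$$\mathbb E\min\{1,|\tau f_i+c|\}\ge\tfrac12\mathbb E\min\{1,|\tau||f_i-f_i'|\}\ge\tfrac18\mathbb E|f_i-f_i'|\ge\tfrac1{16}\mathbb E(f_i-f_i')^2\ge\gamma/8.$$

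The terms are independent and lie in $[0,1]$. By Chernoff's bound, their sum exceeds $\gamma|Q|/16$ except with probability $e^{-\gamma|Q|/64}$. For large $C_0$, the union bound costs at most $\delta$. Passing from the nets to all parameters loses at most $3\epsilon|Q|$, which proves (7). ∎

## B Proof of Theorem 2

Put $\Lambda=mnR$, so that $\log\Lambda\le\ell$. Suppose we find a vector $x$ such that every $x_j$ lies between $0$ and $x_j^\star$, and $\|x-x^\star\|_\infty<1$. Then $\operatorname{supp}x=S$, and we solve $A_Sz=b$. In both cases $S$ is $\lceil C\ell\rceil$-expanding, so Lemma 1 gives $z=x_S^\star$ except with probability $\delta/3$. It remains to find such an $x$.

**(a)** Run Algorithm 1 with $\rho=R$, $\sigma=1/\Lambda$, range parameter $\Lambda^3$ and failure probability $\delta/3$. Then $T\theta\le C\ell\log^2\Lambda$. If some coordinate has error at least $1$, then $v_i\ge1$ on every row, and (5) gives

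$$2m\log\Lambda\le Cs\ell\log^2\Lambda.$$

This is impossible when $m\ge C's\ell^2$ for a large constant $C'$.

**(b)** We may assume that $D$ is an integer. Let $K=\lceil\log_2(2s)\rceil$, and assign the rows independently and uniformly to $K$ groups. By Chernoff's bound, every $\Gamma_j$ has at least $D/(2K)$ rows in every group, except with probability $sKe^{-D/(8K)}\le\delta/3$. Condition on such an assignment.

Put $\tau_p=\Lambda^{2(p-K)}$ and $x^{(0)}=0$. In phase $p=1,\dots,K$, apply Algorithm 1 to group $p$ with response $b-Ax^{(p-1)}$. Use

$$\rho=R,\qquad\sigma=\tau_p/\Lambda=\Lambda\tau_{p-1},$$

range parameter $\Lambda^{2K+2}$, and failure probability $\delta/(3K)$. Add the output to $x^{(p-1)}$ to obtain $x^{(p)}$.

The signal in phase $p$ is $x^\star-x^{(p-1)}$, which is independent of the signs in group $p$. So Theorem 1(a) applies, with $T\theta\le CK^2\ell\log^2\Lambda$. Inductively, every $x_j^{(p)}$ lies between $0$ and $x_j^\star$.

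Let $s_p$ count the coordinates with $|x_j^\star-x_j^{(p)}|\ge\tau_p$. Each of them owns at least $D/(2K)$ rows of group $p$ on which $v_i/\sigma^2\ge\Lambda^2$. Coordinates whose previous error was below $\tau_{p-1}$ contribute at most $nmR^2/\Lambda^2\le1$ to $\mathcal K$ in total. Hence (5) gives

$$s_p\,\frac DK\log\Lambda\le CK^2\ell\log^2\Lambda\,(s_{p-1}+1).$$

The assumption on $D$ yields $s_p\le(s_{p-1}+1)/4$. Since these are nonnegative integers, $s_p\le s_{p-1}/2$. Thus $s_K=0$. As $\tau_K=1$, the vector $x^{(K)}$ is the one required. ∎

## C Proof of Theorem 3

Assume the event of Lemma 2. We prove that the intervals remain valid, and that cuts occur often.

**(a) Every cut is safe.** Suppose all intervals are valid. By (2), $d$ is $s$-sparse and $|d_l|\le w_l$ for all $l$. Also $b-Ax=Ad$.

For $u$ feasible in (4), we have $|(Xu)_i|\le s$. So each term of (4) is at least the corresponding term of (7). If the value of (4) is at most $\gamma|Q_j|/32$, Lemma 2 gives

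$$|x_j+w_ju_j-x_j^\star|<w_j/4.$$

The deleted quarter therefore does not contain $x_j^\star$. Distinct points of $\mathbb Q_R$ differ by at least $R^{-2}$, so collapsing a short interval is also safe. There are $O(n\log R)$ cuts in total, and each adds $O(1)$ bits to the endpoints.

**(b) Step (S1) is fast.** Draw one more column $l$ with probabilities proportional to $\mu$. Let $N'$ count the rows on which $B$ or $l$ has a nonzero magnitude. Then $N'\le N+\beta_l$, so $\nu_l\le\beta_l/N'$.

Each of these $N'$ rows has at most one strict maximizer among the $k+1$ draws. By exchangeability, $\mathbb E[\beta_l/N']\le1/(k+1)$. Markov's inequality shows that each attempt in (S1) succeeds with probability at least $1/2$.

**(c) Step (S3) cannot repeat for long.** Suppose (S2) makes no cut. The list $B$ contains a heavy active column, so $N\ge2kq$. The sets $Q_j$ of size at least $q$ therefore contain at least $N/2$ rows.

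Let $u^\star_l=d_l/w_l$ for active $l$, and $u^\star_l=0$ otherwise. This vector is feasible in (4). Its loss is zero on every row where no column of $S$ beats $B$. On any other row, its loss is at most $2s+1\le3s$. Since all tests failed,

$$3s\sum_{l\in S}\beta_l\ge\frac{\gamma N}{64},\qquad\text{and hence}\qquad\sum_{l\in S}\nu_l\ge\frac{\sum_{l\in S}\beta_l}{N+\sum_{l\in S}\beta_l}\ge\frac{\gamma}{193s}.$$

Inactive columns have $\nu_l=0$, and $\log(1+\nu)\ge\nu\log2$ on $[0,1]$. So (S3) raises the sum of $\log\mu_l$ over the active $l\in S$ by at least $\gamma/(300s)$. By the acceptance rule in (S1), it raises $\log\sum_l\mu_l$ by at most $2/k$. After $t$ consecutive executions of (S3),

$$\frac{t\gamma}{300s}\le s\Big(\log n+\frac{2t}k\Big)\le s\log n+\frac{t\gamma}{600s}.$$

Thus $t\le k\log n$. If any column is heavy, then $k\le m$, so the total number of iterations is polynomial. At termination, every interval is the single point $x_j^\star$. Finally, $D_0=2kq\le C(s/\gamma)^4\log(mn/\delta)$. ∎
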